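# The Worst-Case Teaching Dimension of Exactly-$s$-Term DNF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Servedio and Wan showed that, for $s$ up to $2^{\Theta(n)}$, an $n$-variable DNF with at most $s$ terms can be specified within its class by $O(ns)$ labeled examples on average. They left open whether *every* function that needs exactly $s$ terms is easy to specify, as is true for monotone DNF and for $s=2$. For $7\le s\le n+1$ we determine this worst case up to a factor polynomial in $s$: it is at least $(n-s+3)2^{s-7}$ and at most $O((ns+s^5)2^s)$.

The same methods show that, for $6\le s\le n$, exactly learning $s$-term DNF with membership queries and $s$-term equivalence queries takes between $2^{s-6}-1$ and $2^{s+\sqrt s}\,\mathrm{poly}(n)$ queries. In contrast with DNF, every $GF_2$ polynomial with exactly $s$ monomials can be specified among the $s$-sparse polynomials by $O(ns^2)$ examples.

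## 1 Introduction

In the model of Goldman and Kearns [5], a teacher who knows a target $f$ in a class $\mathcal C$ must present labeled examples that rule out every other member of $\mathcal C$. Such a set of examples is a *teaching set*, and the least size of one is the *teaching dimension* $TD(f,\mathcal C)$.

When $\mathcal C$ is defined by a size bound, a target below the bound can be hard to teach for a simple reason. If $f$ has an $(s-1)$-term DNF, a rival $s$-term DNF can use its spare term on any one negative point of $f$, so the teacher must list all of these points. Targets that meet the bound often behave much better. A monotone DNF that needs exactly $s$ terms can be taught, among monotone DNF with at most $s$ terms, by $(n+1)s$ examples [5]. Balbach [2], who studied learners that prefer a simplest consistent hypothesis, proved the corresponding bound $2n+4$ for general DNF with exactly two terms.

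Lee, Servedio and Wan [11] proved that at-most-$s$-term DNF have average teaching dimension $O(ns)$ for $s\le 2^{\Theta(n)}$. Their proof shows that *most* functions needing exactly $s$ terms are easy to teach, and they remark that it is unclear whether all of them are. We show how far this conclusion extends.

**Our Results.** Let $\mathcal D_s$ be the class of functions on $\{0,1\}^n$ whose smallest DNF has exactly $s$ terms, let $\mathcal D_{\le s}=\bigcup_{r\le s}\mathcal D_r$, and put
$$\tau(n,s)=\max_{f\in\mathcal D_s}TD(f,\mathcal D_{\le s}).$$
Our main results are the following bounds, proved in Sections 3 and 4.

**Theorem 1.** *If $7\le s\le n+1$, then $\tau(n,s)\ge (n-s+3)\,2^{s-7}$.*

**Theorem 2.** *For all $n,s\ge1$, every $f\in\mathcal D_s$ has $TD(f,\mathcal D_{\le s})=O((ns+s^5)\,2^s)$.*

In the range of Theorem 1, $\tau(n,s)$ is therefore $n2^s$ up to a factor $\mathrm{poly}(s)$, and up to a factor $O(s)$ when $n\ge s^4$. For $s\le n+1$, a polynomial bound holds for all of $\mathcal D_s$ if and only if $s=O(\log n)$. When $s=n+1\ge7$, the teacher may have to show a $1/32$ fraction of the whole truth table.

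The closest earlier bounds concern *certificates*, which are sets of examples showing that a function has no $s$-term DNF. Their size governs the query complexity of proper exact learning [6, 8]. Hellerstein and Raghavan [9] showed that $\log n$-term DNF are properly learnable with polynomially many membership and equivalence queries. They also showed that $(\log n)^{3+\epsilon}$-term DNF are not, if hypotheses may not have more terms than the target. (See [7] for further results on certificates for DNF-size.) In Section 5 we close this gap and find the base of the exponential.

**Theorem 3.** *Let $6\le s\le n$. The optimal worst-case number of queries for deterministic exact learning of $\mathcal D_{\le s}$, using membership queries and equivalence queries from $\mathcal D_{\le s}$, is at least $2^{s-6}-1$ and at most $2^{s+\sqrt s}\,\mathrm{poly}(n)$.*

Section 6 shows that sparse $GF_2$ polynomials, which are also studied in [11], have no such hard targets at the size bound. All our upper bounds count examples or queries, and we make no claim about running time.

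## 2 Preliminaries

We identify a term $T$ with the subcube that it *covers*, and write $\mathrm{var}(T)$ for its set of variables. For a point $p$, a variable $x$ and a set $D$ of variables, $p^x$ and $p^D$ are obtained from $p$ by flipping $x$ and all of $D$, respectively. The points $p^x$ are the *neighbors* of $p$. A term that covers two neighbors of $p$ also covers $p$. The *density* of a set $Z\subseteq C$ in a cube $C$ is $|Z|/|C|$.

**DNF Formulas.** The words *positive* and *negative* always refer to the value of the target $f$. An *implicant* is a term that covers no negative point, and a *prime* is an implicant from which no literal can be deleted. The *size* of $f$ is the least number of terms in a DNF for $f$. We write $\psi\ge f$ if the DNF $\psi$ covers every positive point. A *private point* of a term $U$ of $\psi$ is a positive point covered by $U$ and by no other term of $\psi$.

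**Nets.** A *$k$-net* for a cube $C$ is a subset of $C$ that meets every set of density at least $2^{-k}$ in $C$ of the following two kinds: a subcube of $C$, or the set of negative points of a subcube of $C$. This is a slight strengthening of the universal sets that are used in learning DNF with few terms [4].

**Lemma 1.** *A cube $C$ of dimension $m$ has a $k$-net of at most $(m+1)2^{k+1}$ points. A DNF with at most $k$ terms that covers a $k$-net for $C$ covers all of $C$.*

*Proof.* There are at most $2\cdot3^m$ sets to meet. The stated number of random points misses one of them with probability at most $2\cdot 3^m e^{-2(m+1)}<1$.

If a DNF with at most $k$ terms misses $p\in C$, choose in each term one literal that is false at $p$. Fixing these variables as in $p$ gives an uncovered subcube of $C$ of density at least $2^{-k}$, which the net meets. □

We also need a standard isoperimetric fact.

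**Lemma 2.** *Let $Z$ be a nonempty subset of a cube $C$. If each point of $Z$ has at most $k$ neighbors in $C\setminus Z$, then $Z$ has density at least $2^{-k}$.*

*Proof.* Use induction on the dimension, the case of dimension zero being trivial. Split $C$ along one variable. If $Z$ meets both halves, apply the hypothesis to each. Otherwise $k\ge1$, and the hypothesis applies with $k-1$ to the half that contains $Z$. □

## 3 A DNF That Is Hard to Teach

We now prove Theorem 1. Let $\mathrm{NAE}$ be the function that is 1 when its arguments are not all equal. It is folklore that its smallest DNFs correspond to directed Hamiltonian cycles on the variables, with a term $x\bar x'$ for each arc $x\to x'$. We force two arcs of the cycle and disable one of them on half of the cube. Each way of completing the cycle then leaves one point uncovered, and there are exponentially many choices for that point.

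Let $m=s-7\ge0$ and $k=n-s+2\ge1$. Name the $n$ variables
$$a,b,c,d,\quad v_1,\dots,v_m,\quad y,\quad w_1,\dots,w_k.$$
Put $W=w_1\cdots w_k$, and define
$$h=a\bar b y\ \vee\ c\bar d\ \vee\ c\bar y\ \vee\ \bar d\bar y,\qquad f=h\ \vee\ \bigl(W\wedge \mathrm{NAE}(a,b,c,d,v_1,\dots,v_m)\bigr).$$
Let $M=m+4$ be the number of arguments of $\mathrm{NAE}$, so that $s=M+3$. For $\sigma\in\{0,1\}^m$, let $p_\sigma$ be the point with
$$a=d=1,\qquad b=c=y=0,\qquad v=\sigma,\qquad w_1=\dots=w_k=1.$$
Then $f(p_\sigma)=1$ and $h(p_\sigma)=0$.

**Lemma 3.** *For each $\sigma$ there is an $(s-1)$-term DNF $\phi_\sigma$ that differs from $f$ exactly at $p_\sigma$.*

*Proof.* List the arguments of $\mathrm{NAE}$ as $x_1,\dots,x_M$ in this order: first $b$, then the $v_i$ with $\sigma_i=0$, then $c$, then $d$, then the $v_i$ with $\sigma_i=1$, and last $a$. Let $\phi_\sigma$ consist of the four terms of $h$ and the $M-2$ terms $Wx_j\bar x_{j+1}$ with $(x_j,x_{j+1})\ne(c,d)$. All of these are implicants, and none covers $p_\sigma$.

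Consider any positive point that $\phi_\sigma$ misses. It has $W=1$, and its values $x_1,\dots,x_M$ are not all equal. These values are nondecreasing, since the omitted pair $c\bar d$ is a term of $h$. Hence $b=0$ and $a=1$. The term $a\bar by$ now forces $y=0$, and then $c\bar y$ and $\bar d\bar y$ force $c=0$ and $d=1$. The point is therefore $p_\sigma$. □

**Lemma 4.** *The size of $f$ is exactly $s$.*

*Proof.* Adding the single point $p_\sigma$ to $\phi_\sigma$ gives an $s$-term DNF for $f$. Suppose that $f$ also has a DNF $\psi$ with at most $M+2$ terms. We may assume that all of them are primes.

Each term of $h$ covers a point at which flipping any variable of that term makes $f$ zero. To obtain such a point, set $w_1=0$. For $a\bar by$ take $(a,b,c,d,y)=(1,0,0,1,1)$. For any other term of $h$ take $a=0$, and among $c,\bar d,\bar y$ make exactly the two literals of the term true. A prime that covers this point contains all literals of the term, and so equals it. Thus $\psi$ consists of the four terms of $h$ and at most $M-2$ others.

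Restrict to $W=y=1$, where $f$ becomes $\mathrm{NAE}$. The terms $c\bar y$ and $\bar d\bar y$ vanish. Each surviving term must contain a pair $x\bar x'$ of literals on arguments of $\mathrm{NAE}$. Choose one pair from each, and draw the arc $x\to x'$. This gives at most $M$ arcs, among them $a\to b$ and $c\to d$.

The indicator of every nonempty proper set of vertices is covered, so some arc leaves every such set. The digraph is thus strongly connected, with $M$ vertices and at most $M$ arcs. It is therefore a Hamiltonian cycle, and every term outside $h$ contributed an arc to it.

Deleting $a\to b$ leaves a path from $b$ to $a$ that uses $c\to d$. Assign 0 along the path up to $c$ and 1 from $d$ onward, and set $W=1$ and $y=0$. This point is positive. It satisfies no term of $h$, and it falsifies the chosen pair of every other term of $\psi$, a contradiction. □

*Proof of Theorem 1.* Every teaching set for $f$ contains each $p_\sigma$, by Lemma 3. Each point $p_\sigma^{w_j}$ is negative, and adding the two-point term $\{p_\sigma,p_\sigma^{w_j}\}$ to $\phi_\sigma$ gives an $s$-term DNF that differs from $f$ only there. So every teaching set contains these points too. The total is $(k+1)2^m=(n-s+3)2^{s-7}$. □

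## 4 Teaching Every Exactly-$s$-Term DNF

By Lemma 1 it is easy to force a rival $\psi$ to cover every positive point. The difficulty is to catch a term of $\psi$ that covers a negative point. A direct search would guess which terms of the target it spans, which further literals it has, and how to falsify the target inside it. Each of these guesses can cost a factor $2^s$.

We pay this factor only once. Section 4.1 places the error in one of polynomially many cubes and bounds its density there, charging each term of $\psi$ at most once. One kind of loss cannot be charged in this way. Section 4.2 finds subcubes in which that loss can be ruled out directly, and Section 4.3 combines the two arguments.

### 4.1 Locating an error

In this subsection $f=T_1\vee\dots\vee T_t$ is any DNF. Given $\psi\ge f$, we use two definitions.

- A term $U$ of $\psi$ is *exposed* in a cube $C$ if $U\cap C$ contains a negative point and $|\mathrm{var}(U)\setminus\mathrm{var}(C)|$ is at most the number of terms of $\psi$ that are disjoint from $U$.
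- A neighbor of a negative point $z$ is *hidden* if it is positive and every term of $\psi$ that covers it also covers $z$.

**Lemma 5.** *Let $\psi\ge f$ have at most $s$ terms, and let $U$ be exposed in $C$. If every negative point of $U\cap C$ has at most $r$ hidden neighbors, then the negative points of $U\cap C$ have density at least $2^{-(s+r)}$ in $C$.*

*Proof.* Let $Z$ be this set of negative points. We count the neighbors in $C\setminus Z$ of a point $z\in Z$. The number outside $U$ is $|\mathrm{var}(U)\setminus\mathrm{var}(C)|$, which is at most the number of terms disjoint from $U$.

The neighbors inside $U$ are positive, and at most $r$ of them are hidden. Each of the others is covered by a term that does not cover $z$. These terms meet $U$, and distinct neighbors give distinct terms. The total is thus at most $s+r$, and Lemma 2 applies. □

The next fact supplies terms that are disjoint from $U$.

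**Fact 1.** *Let $\psi\ge f$, let $p$ be a private point of its term $U$, and let $x\in\mathrm{var}(U)$ be such that $p^x$ is positive. Then $\psi$ has a term that is disjoint from $U$ and whose only literal false at $p$ is on $x$.*

Indeed, any term covering $p^x$ will do. It is not $U$, so it does not cover $p$, and hence it contradicts $U$ on $x$.

**Lemma 6.** *For each $T\in\{T_1,\dots,T_t\}$ there are a set $R_T$ of at most $2t$ points and a family $\mathcal F_T$ of at most $t^2$ cubes with the following property.*

*Let $\psi\ge f$ agree with $f$ on $R_T$, and let $U$ be a term of $\psi$ with a private point $p\in T$. Suppose that $U$ covers a negative point, but no negative neighbor of $p$. Then $U$ is exposed in some $C\in\mathcal F_T$ whose dimension is at most $t$ plus the number of positive neighbors of $p$.*

*Proof.* By renaming literals, assume that $T$ has no negated variables. Choose a maximal sequence $e_1,\dots,e_\ell$ of distinct variables of $T$, together with positive points $q_1,\dots,q_\ell$, such that

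- $q_i$ has $e_1=\dots=e_{i-1}=1$ and $e_i=0$, and
- $q_i^{e_i}$ is negative.

Put $E=\{e_1,\dots,e_\ell\}$, and let $R_T$ consist of all the points $q_i$ and $q_i^{e_i}$.

In any DNF that agrees with $f$ on $R_T$, a term $V_i$ covering $q_i$ must contain $\bar e_i$. It then covers no later $q_j$, so $V_1,\dots,V_\ell$ are distinct. In particular $\ell\le t$. Maximality of the sequence gives the following property.

$(*)$ *If a positive point has all variables of $E$ equal to 1, it stays positive when any variables of $T$ are raised to 1.*

For $j,k\le t$, let $C_{jk}$ be the conjunction of those variables outside $E$ that occur unnegated in all three of $T$, $T_j$ and $T_k$. These cubes form $\mathcal F_T$.

Now let $\psi,U,p$ be given. Let $z=p^D$ be a negative point of $U$ closest to $p$. Since $|D|\ge2$, we can write
$$(D\cap\mathrm{var}(T))\setminus E=D_1\cup D_2,$$
where $D_1$ and $D_2$ are proper, possibly empty, subsets of $D$. The points $p^{D_1}$ and $p^{D_2}$ lie in $U$ and are closer to $p$ than $z$ is, so they are positive. Choose $T_j\ni p^{D_1}$ and $T_k\ni p^{D_2}$, and let $C=C_{jk}$. We have $p\in T\subseteq C$, and no variable of $D$ occurs in $C$. Hence $z\in C$.

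We claim that $p^x$ is positive for every $x\notin\mathrm{var}(C)\cup E$. This is clear if $x\notin\mathrm{var}(T)$. Otherwise $x$ fails to occur unnegated in one of $T_j$ and $T_k$, say $T_j$. Setting $x=0$ in $p^{D_1}$ then gives a point of $T_j$ in which all variables of $E$ equal 1. Raising the variables of $D_1\setminus\{x\}$ turns this point into $p^x$, which is positive by $(*)$. This proves the claim, and with it the bound on the dimension of $C$.

It remains to assign to the variables $x\in\mathrm{var}(U)\setminus\mathrm{var}(C)$ distinct terms of $\psi$ that are disjoint from $U$. If $x\notin E$, use the claim and Fact 1. If $x=e_i$, use the term $V_i$ of $\psi$. It contains $\bar e_i$, while $U$ contains $e_i$ because $p\in U\cap T$. A term of the first kind is false at $p$ only on its own variable, which lies outside $E$, whereas $V_i$ is false at $p$ on $e_i$. So all the assigned terms are distinct. □

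### 4.2 Cores

Fix $f\in\mathcal D_s$ and a representation $f=T_1\vee\dots\vee T_s$. Call a set $\Lambda$ of variables *closed* if some assignment $\alpha_\Lambda$ to the variables outside $\Lambda$ falsifies every $T_j$ with $\mathrm{var}(T_j)\not\subseteq\Lambda$. In satisfiability theory such an assignment is called an *autarky* [10, 12].

Fix one $\alpha_\Lambda$ for each closed set, and let $Q_\Lambda$ be the cube that it defines. Let $\pi_\Lambda$ be the map that overwrites the variables outside $\Lambda$ with $\alpha_\Lambda$.

The set of all variables is closed. The intersection of closed sets $\Lambda$ and $\Lambda'$ is also closed: use $\alpha_\Lambda$ outside $\Lambda$ and $\alpha_{\Lambda'}$ on $\Lambda\setminus\Lambda'$. Hence there is a least closed set $\Lambda_i\supseteq\mathrm{var}(T_i)$. Write $Q_i=Q_{\Lambda_i}$, and call $K_i=T_i\cap Q_i$ the *core* of $T_i$.

The next proof is the matching argument behind Tarsi's lemma [1].

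**Lemma 7.** *Every core has dimension at most $s-1$.*

*Proof.* The dimension of $K_i$ is $|V|$, where $V=\Lambda_i\setminus\mathrm{var}(T_i)$. For $X\subseteq V$, let $N(X)$ be the set of terms $T_j$ that contain a variable of $X$. Since $T_i\notin N(V)$, we have $|N(V)|\le s-1$.

If $|V|\ge s$, take a minimal $X\subseteq V$ with $|N(X)|<|X|$. By Hall's theorem, all but one of the variables of $X$ can be matched to distinct terms that contain them. This matching uses all of $N(X)$. So some assignment to $X$ falsifies every term of $N(X)$. Together with $\alpha_{\Lambda_i}$, it shows that $\Lambda_i\setminus X$ is closed, contradicting the minimality of $\Lambda_i$. □

**Lemma 8.** *Let $\Lambda$ be closed, and write $Q=Q_\Lambda$ and $\pi=\pi_\Lambda$.*

*(a) A term that meets $Q$ and covers a negative point also covers a negative point of $Q$.*

*(b) A prime of $f$ that covers $\pi(p)$ also covers $p$.*

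*Proof.* If $\pi(q)\in T_j$, then $\mathrm{var}(T_j)\subseteq\Lambda$, and so $q\in T_j$. Thus $\pi$ maps negative points to negative points. It also maps any term that meets $Q$ into itself. This proves (a).

For (b), let $P$ be a prime that meets $Q$. If $q$ satisfies the literals of $P$ on $\Lambda$, then $\pi(q)\in P$, so $q$ is positive. Since $P$ is a prime, it follows that $\mathrm{var}(P)\subseteq\Lambda$. This gives (b). □

### 4.3 Teaching $\mathcal D_s$

**The teaching set.** For each $i$, apply Lemma 6 to the restriction of $T_1\vee\dots\vee T_s$ to $Q_i$ and to its term $K_i$. This gives a set $R_i\subseteq Q_i$ and a family $\mathcal F_i$ of subcubes of $Q_i$. Let $S$ contain, for each $i$, the following points, labeled by $f$:

1. an $s$-net for $T_i$;
2. all points of $K_i$ and all their neighbors;
3. the set $R_i$;
4. an $s$-net for each cube of $\mathcal F_i$ that has dimension at most $2s^2$.

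By Lemmas 1 and 7, items 1 and 2 contribute $O(ns2^s)$ points in total. Items 3 and 4 contribute $O(s^52^s)$.

**Correctness of the construction.**

*Proof of Theorem 2.* Let $\psi$ have at most $s$ terms and agree with $f$ on $S$. By item 1 we have $\psi\ge f$. Call a term of $\psi$ *bad* if it covers a negative point. We assume that a bad term exists and derive a contradiction.

Enlarge each term that is not bad to a prime of $f$, and let $\mathcal P$ be the resulting set of at most $s-1$ primes. Since $f$ has size $s$, the set $\Omega$ of positive points not covered by $\mathcal P$ is nonempty.

Among the sets $\Lambda_j$ for which $T_j$ meets $\Omega$, choose one that is minimal under inclusion. Call it $\Lambda$, and put $Q=Q_\Lambda$. If $\Lambda_j=\Lambda$ and $q\in T_j\cap\Omega$, then $\pi_\Lambda(q)\in T_j\cap\Omega$ by Lemma 8(b). So $\Omega\cap Q$ is nonempty. Moreover,
$$\text{if } T_j \text{ meets } \Omega\cap Q,\text{ then } Q_j=Q \text{ and } T_j\cap Q=K_j. \tag{1}$$
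Indeed, such a term has $\mathrm{var}(T_j)\subseteq\Lambda$. Thus $\Lambda_j\subseteq\Lambda$, and equality holds by the choice of $\Lambda$.

By (1) and item 2, every neighbor of a point of $\Omega\cap Q$ lies in $S$. Therefore
$$\text{no bad term covers a negative neighbor of a point of }\Omega\cap Q. \tag{2}$$

Take a minimal set of bad terms that covers $\Omega\cap Q$, and let $\psi'$ consist of these terms and $\mathcal P$. It has at most $s$ terms, covers every positive point of $Q$, and covers no negative point of $S$. Let $U$ be one of its bad terms. By minimality, $U$ has a private point $p\in\Omega\cap Q$ in $\psi'$. By (1), $p\in K_i$ for some $i$ with $Q_i=Q$.

From now on, restrict all functions and terms to $Q$. By Lemma 8(a), $U$ still covers a negative point, and by (2) it covers no negative neighbor of $p$. By item 3 and Lemma 6, $U$ is exposed, with respect to $\psi'$, in some $C\in\mathcal F_i$.

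A term $T_j$ that covers $p$ covers at most $s-1$ neighbors of $p$ in $Q$, by (1) and Lemma 7. Any other $T_j$ covers at most one. So $p$ has at most $s^2$ positive neighbors in $Q$, and $\dim C\le s+s^2\le 2s^2$. Hence $S$ contains an $s$-net for $C$.

Finally, let $z$ be a negative point of $U\cap C$. By (2), each positive neighbor of $z$ in $Q$ lies outside $\Omega$. It is therefore covered by a prime of $\mathcal P$, and this prime does not cover $z$. So $z$ has no hidden neighbors.

By Lemma 5, the negative points of $U\cap C$ have density at least $2^{-s}$ in $C$. The net contains one of them, and $\psi$ mislabels it. This is the required contradiction. □

## 5 Certificates and Queries

For Theorem 3 we must handle functions of arbitrary size, whose cores may be too large to list. We use a counting bound on hidden neighbors in place of cores.

**Theorem 4.** *Let $s\ge1$, and let $f$ be any function on $\{0,1\}^n$ of size greater than $s$. There is a set of $O(ns(n+s^2)\,2^{s+\sqrt s})$ points on which no DNF with at most $s$ terms agrees with $f$.*

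*Proof.* It suffices to treat the restriction of $f$ to a minimal subcube on which its size exceeds $s$. We may therefore assume that fixing any one variable leaves size at most $s$. Then $f$ has a DNF with $t\le2s$ terms. Also, each negative point lies in a cube of negative points defined by at most $s+1$ literals: fix one variable, and then falsify each of at most $s$ terms.

Put $r=\lceil\sqrt s\,\rceil$ and $k=s+r+1$. Write $T-x$ for the term $T$ with its literal on $x$ deleted. For each of the $t$ terms $T$, put into $S$ the set $R_T$ of Lemma 6. Also put in $k$-nets for $T$, for every cube $T-x$, and for every cube of $\mathcal F_T$. By Lemma 1, $S$ has the stated size.

Suppose that $\psi$ has at most $s$ terms and agrees with $f$ on $S$. Then $\psi\ge f$. By deleting terms, we may assume that every term of $\psi$ has a private point.

We claim that every negative point $z$ has fewer than $r$ hidden neighbors. Suppose that $z$ has at least $r$. Let $Y\ni z$ be a cube of negative points with at most $s+1$ literals. If $z^x$ is hidden, then $x\in\mathrm{var}(Y)$. Let $A_x$ be the set of terms of $\psi$ that contradict $Y$ on $x$ and on no other variable. These sets are disjoint, so some hidden neighbor $z^x$ has $|A_x|\le s/r\le r$. Choose a term $T$ of $f$ that covers $z^x$. Then $x\in\mathrm{var}(T)$ and $z\in T-x$.

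No term of $A_x$ covers $z$. Since $z^x$ is hidden, none covers $z^x$ either. Each therefore has a literal, on a variable other than $x$, that is false at $z$. Choose one such variable for each term of $A_x$. Let $Y'$ consist of the points of $Y\cap(T-x)$ that agree with $z$ on the chosen variables. It is a subcube of $T-x$ of density at least $2^{-k}$, so it contains a point $q\in S$.

The point $q^x$ lies in $T$, so some term $V$ of $\psi$ covers it. By the choice of $Y'$ we have $V\notin A_x$. As $V$ can contradict $Y$ only on $x$, it has no literal on $x$. Thus $V$ covers the negative point $q\in S$. This contradiction proves the claim.

Since $f$ has size greater than $s$, some term $U$ of $\psi$ covers a negative point. Let $p$ be a private point of $U$, and let $T$ be a term of $f$ that covers $p$. If $U$ covers a negative neighbor $p^x$, then every variable of $U$ outside $\mathrm{var}(T-x)$ is absent from $T$, so $U$ is exposed in $T-x$ by Fact 1. Otherwise $U$ is exposed in a cube of $\mathcal F_T$, by Lemma 6. In both cases, the claim and Lemma 5 show that the net for this cube contains a negative point of $U$, a contradiction. □

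*Proof of Theorem 3.* The upper bound uses the halving argument of [6, 8]. Let $g$ be the majority vote of the concepts that are still consistent. If $g\in\mathcal D_{\le s}$, ask an equivalence query with $g$. Otherwise ask membership queries on the set that Theorem 4 gives for $g$. Unless the target has been found, we learn a point at which it differs from $g$. This at least halves the number of consistent concepts, so $O(ns)$ rounds suffice.

For the lower bound, take the function $f$ of size $s+1$ from Section 3. Answer membership queries according to $f$. Answer each equivalence query with a point at which the hypothesis differs from $f$. Each answer eliminates at most one of the $2^{s-6}$ concepts $\phi_\sigma\in\mathcal D_{\le s}$, and all but one of them must be eliminated. □

## 6 Sparse $GF_2$ Polynomials

Let $\mathcal G_r$ and $\mathcal G_{\le r}$ be the classes of multilinear $GF_2$ polynomials with exactly $r$ and at most $r$ monomials. Let $B_\rho$ be the set of points of $\{0,1\}^n$ with at most $\rho$ zeros. We use the zero test of Roth and Benedek [13]: a nonzero polynomial with at most $m$ monomials is nonzero somewhere on $B_{\lfloor\log_2m\rfloor}$.

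For these classes the worst-case cost of teaching is determined, up to a factor $O(r^2)$, by the number $t$ of spare monomials.

**Theorem 5.** *Let $1\le r\le 2^n$, $t\ge0$ and $\rho=\lfloor\log_2(t+2)\rfloor$. Then*
$$|B_\rho|\ \le\ \max_{f\in\mathcal G_r}TD(f,\mathcal G_{\le r+t})\ \le\ (r^2+1)\,|B_\rho|.$$
*In particular, every $f\in\mathcal G_s$ has $TD(f,\mathcal G_{\le s})\le(s^2+1)(n+1)$.*

*Proof.* For the lower bound, let $f$ contain the monomial $x_1\cdots x_n$. The indicator of any point of $B_\rho$ has at most $2^\rho$ monomials, and $x_1\cdots x_n$ is one of them. Adding it to $f$ leaves at most $r+2^\rho-2\le r+t$ monomials. So every teaching set for $f$ contains $B_\rho$.

The upper bound uses a Hankel-type factorization, as in the learning of multiplicity automata [3]. Let $f=M_1\oplus\dots\oplus M_r$, and let $y^i$ be the point whose ones are the variables of $M_i$. Teach $B_\rho$ and all bitwise conjunctions $y^i\wedge y^j\wedge w$ with $w\in B_\rho$. Suppose that $g=N_1\oplus\dots\oplus N_{r'}$, with $r'\le r+t$, agrees with $f$ on these points.

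Define matrices over $GF_2$ by
$$F_{il}=M_l(y^i),\qquad G_{ik}=N_k(y^i),\qquad E_w=\mathrm{diag}(M_l(w)),\qquad D_w=\mathrm{diag}(N_k(w)).$$
Monomials are multiplicative under $\wedge$, so $GD_wG^{\mathsf T}=FE_wF^{\mathsf T}$ for $w\in B_\rho$. The matrix $F$ is unitriangular when the $M_i$ are ordered by degree. With $A=F^{-1}G$ we obtain
$$AD_wA^{\mathsf T}=E_w\qquad(w\in B_\rho). \tag{3}$$
The all-ones point gives $AA^{\mathsf T}=I$, so $\dim\ker A=r'-r\le t$.

Let $a_i$ be the $i$-th row of $A$, written as a column. By (3), $D_wa_i-M_i(w)a_i\in\ker A$. The vectors $D_wa_i$, for $w\in B_\rho$, thus span a space of dimension at most $t+1$. Since row rank equals column rank, the same holds for the restrictions to $B_\rho$ of the monomials $N_k$ with $A_{ik}=1$.

By the $(i,i)$ entry of (3), these monomials sum to $M_i$ on $B_\rho$. Hence $M_i$ agrees on $B_\rho$ with a sum of at most $t+1$ of them. By the zero test this is an identity of polynomials, so $M_i$ is one of the $N_k$.

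This holds for every $i$, so $f\oplus g$ has at most $t$ monomials. It vanishes on $B_\rho$, and therefore $g=f$. □

Together with the zero test for $f=0$, Theorem 5 shows that for fixed $s\ge1$ the worst-case teaching dimension of $\mathcal G_{\le s}$ is $\Theta(n^{\lfloor\log_2(s+1)\rfloor})$. This corrects the exponent $1+\lfloor\log_2s\rfloor$ stated in Section 6 of [11]. That exponent is the one for a single set of points that identifies all targets at once. For teaching sets it is too large by one, unless $s+1$ is a power of two.

Theorems 1 and 2 leave a factor $O(s)$ between them when $n\ge s^4$. It comes from listing the neighbors of all $s$ cores separately. We do not know whether $\tau(n,s)=\Theta(n2^s)$ in this range.
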